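\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\LP}{L^2(\mathbb P_X)}
\DeclareMathOperator{\tr}{tr}

\title{Risk bounds for fast kernel methods:\\ a proof by one orthogonal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression on a truncated Fourier basis scales to very large samples. Doum\`eche, Bach, Biau, and Boyer (2025) state oracle inequalities and minimax rates for three such estimators: Sobolev, low-bias Sobolev, and additive. We prove all three with one short argument. After a test point is added to the sample, the estimator becomes an orthogonal projection, and its error is read from one row of the projection matrix. The argument uses no matrix inversion identity, operator convexity, or concentration, and it needs no separate step for a target outside the model. It gives the stated bounds under the same assumptions, with a smaller constant on the approximation error.
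\end{abstract}

\section{Introduction}

\paragraph{Fourier kernel methods.}
\citet{DBBB} fit a ridge regression on $D=(2m+1)^d$ Fourier modes and compute it with non-uniform fast Fourier transforms. Their main statistical result, Proposition~3.1, states that, in the notation recalled below,
\begin{equation}\label{eq:source}
\begin{split}
\E\|\hat f_n-f^\star\|_{\LP}^2\le{}&\inf_{\theta\in\C^D}\Big\{\Big(2+6\big(1+\tfrac{\alpha^2}{\lambda n}\big)^2\Big)\|f^\star-f_\theta\|_{\LP}^2+\lambda\big(1+\tfrac{\alpha^2}{\lambda n}\big)^2\|S\theta\|_2^2\Big\}\\
&+\big(1+\tfrac{\alpha^2}{\lambda n}\big)\frac{\sigma^2D}{n},
\end{split}
\end{equation}
and that the minimax rate $n^{-2s/(2s+d)}$ follows. Their Propositions~3.2 and~5.1 are the analogues for an unweighted penalty and for additive models.

\paragraph{Earlier proofs.}
The simplest analysis of this kind that we know is due to \citet{MR}; see also \citet[Chapter~7]{Bach}. It expresses the bias and the variance through the empirical and population covariance matrices. Each is then bounded by exchangeability, the Sherman--Morrison identity, and matrix concavity, and a last computation puts the bias in oracle form. The target is assumed to belong to the model, which generally fails after truncation. \citet{Zhang} allows any target and obtains a squared factor as in \eqref{eq:source} by a stability argument. However, this factor also multiplies the noise variance, so the term $\sigma^2D/n$ requires a second analysis.

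\citet{DBBB} import the bias and variance estimates from \citet{Bach}, and add a third leave-one-out computation for the truncation error. In the September 2025 version, this computation bounds a trace $\tr((C+\lambda n)^{-1}C)$ by $1$, although it can be close to the rank of $C$. A factor $6$ on the other two terms is also dropped. We show that the statements are nevertheless true as printed. More recently, \citet{D26} uses an oracle inequality for a physics-informed version of the estimator, and bases its analysis on \citet{MR} and \citet{Bach}; we have not examined that proof.

\paragraph{Contributions.}
We replace these three estimates by a single argument, given in full in Appendix~\ref{app:oracle}. It uses three properties of an orthogonal projection $P$: it satisfies $P=P^*=P^2$, its trace is its rank, and $Pu$ is the point of its range closest to $u$. The last property bounds the truncation error and the regularization bias together, directly in oracle form. No covariance matrix appears. The only external result needed for the rates is the Sobolev extension theorem. We treat the three propositions in full, and do not revisit the separate discussion of running times in \citet{DBBB}.

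The ingredients are classical, and our contribution is the way they are combined. Writing ridge regression as least squares on augmented data goes back at least to \citet{Marquardt}. Labeling a held-out point by its own prediction is the leaving-out-one lemma of \citet{CW}. The identity for the squared entries in a row of a projection matrix appears in \citet{HW}. Averaging leverages over $n+1$ exchangeable points is the method of \citet{FW}, applied to ridge-type estimators by \citet{VZ} and \citet{MVZ}. The form of our bound is that of \citet{MR}.

\section{Setting}

\subsection{Regression with a finite feature map}

\paragraph{Assumptions.}
The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$. We keep the hypotheses of \citet{DBBB} and their numbering:
\begin{itemize}
\item[(i)] $X$ lies in an open domain $\Omega\subseteq\mathbb R^d$, and $Y\in\mathbb R$;
\item[(ii)] $Y=f^\star(X)+\varepsilon$, with $\E(\varepsilon\mid X)=0$ and $\E(\varepsilon^2\mid X)\le\sigma^2$;
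\item[(iii)] $f^\star\in H^s(\Omega)$ for a real number $s>d/2$;
\item[(iv)] $\Omega$ has a Lipschitz boundary and is contained in $[-L,L]^d$;
\item[(v)] the law $\mathbb P_X$ of $X$ has a Lebesgue density bounded by $\kappa$.
\end{itemize}

\paragraph{Estimator.}
Given a measurable map $\phi:\Omega\to\C^D$, let $f_\theta(x)=\phi(x)^*\theta$ for $\theta\in\C^D$. Fix $\lambda>0$ and an invertible $D\times D$ matrix $M$, and set
\[
R(\theta)=\frac1n\sum_{j=1}^n|f_\theta(X_j)-Y_j|^2+\lambda\|M\theta\|_2^2 .
\]
Let $\Phi$ be the matrix with rows $\phi(X_j)^*$, and let $\mathbb Y=(Y_1,\dots,Y_n)^\top$. The function $R$ is a strictly convex quadratic, and its normal equations give
\begin{equation}\label{eq:est}
\hat\theta=\operatorname*{argmin}_{\theta\in\C^D}R(\theta)=(n^{-1}\Phi^*\Phi+\lambda M^*M)^{-1}n^{-1}\Phi^*\mathbb Y,\qquad \hat f_n=f_{\hat\theta}.
\end{equation}
Only the minimizing property of $\hat\theta$ will be used.

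\subsection{Fourier approximation}

For an integer $m\ge1$, the Fourier model of level $m$ has dimension $D=(2m+1)^d$. Its functions and its Sobolev weights are
\[
f_\theta(x)=\sum_{k\in\mathbb Z^d,\ \|k\|_\infty\le m}\theta_k\,e^{i\pi\langle k,x\rangle/(2L)},
\qquad
S=\operatorname{diag}\Big(\sqrt{1+\|k\|_2^{2s}}\Big)_{\|k\|_\infty\le m}.
\]
The following estimate is standard \citep[compare][Propositions~2.1 and~2.2]{DBBB}. We prove it in Appendix~\ref{app:fourier} for every real $s>0$.

\begin{prop}[Truncated Fourier series]\label{prop:fourier}
Let $s>0$ and assume (iv). There is a constant $C=C(\Omega,L,s)$ such that, for every $f\in H^s(\Omega)$ and every $m\ge1$, some $\theta\in\C^{(2m+1)^d}$ satisfies
\[
\|\theta\|_2^2\le\|S\theta\|_2^2\le C\|f\|_{H^s(\Omega)}^2
\qquad\text{and}\qquad
\int_\Omega|f-f_\theta|^2\le C\|f\|_{H^s(\Omega)}^2\,m^{-2s}.
\]
\end{prop}

\subsection{A general oracle inequality}

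All the statistical content of the paper lies in the next proposition. It holds for any feature map and any law of $X$.

\begin{prop}[Ridge regression with an arbitrary target]\label{prop:oracle}
Assume (i), (ii), and $f^\star\in\LP$. Let $a>0$ be such that
\begin{equation}\label{eq:bounded}
|f_\theta(x)|^2\le a\|M\theta\|_2^2\qquad\text{for all }x\in\Omega\text{ and }\theta\in\C^D,
\end{equation}
and set $r=a/(\lambda n)$. Then, for all $n\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:oracle}
\E\|\hat f_n-f^\star\|_{\LP}^2\le(1+r)^2\inf_{\theta\in\C^D}\Big\{\|f^\star-f_\theta\|_{\LP}^2+\lambda\|M\theta\|_2^2\Big\}+(1+r)\frac{\sigma^2D}{n}.
\end{equation}
\end{prop}

In the applications, $m\asymp n^b$ means that $m/n^b$ stays between two positive constants, which allows any rounding. The constants in $\mathcal O(\cdot)$ do not depend on $n$, and depend on the target only through its Sobolev norm (in Section~\ref{sec:additive}, through those of its components).

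\section{Sobolev regression}

\subsection{The Sobolev penalty}

Let $\alpha=\sum_{k\in\mathbb Z^d}(1+\|k\|_2^{2s})^{-1}$. This sum is finite because $s>d/2$.

\begin{prop}[Sobolev estimator]\label{prop:sob}
Assume (i)--(v), and let $\hat f_n$ be the estimator \eqref{eq:est} on the Fourier model of level $m$, with $M=S$. Then \eqref{eq:oracle} holds with $D=(2m+1)^d$ and $r=\alpha/(\lambda n)$. If $m\asymp n^{1/(2s+d)}$ and $n^{-1}\le\lambda\le n^{-2s/(2s+d)}$, then
\[
\E\|\hat f_n-f^\star\|_{\LP}^2=\mathcal O\big(n^{-2s/(2s+d)}\big).
\]
\end{prop}

The term $k=0$ shows that $\alpha\ge1$, so that $r\le\alpha^2/(\lambda n)$. Hence \eqref{eq:source} follows, and with it all of Proposition~3.1 of \citet{DBBB}.

\subsection{The low-bias penalty}

Removing the weights from the penalty changes only the constant in \eqref{eq:bounded}.

\begin{prop}[Low-bias estimator]\label{prop:low}
Assume (i)--(v), and let $\hat f_n$ be the estimator \eqref{eq:est} on the Fourier model of level $m$, with $M=I$. Then, with $r=(2m+1)^d/(\lambda n)$,
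\begin{equation}\label{eq:low}
\E\|\hat f_n-f^\star\|_{\LP}^2\le(1+r)^2\inf_{\theta\in\C^D}\Big\{\|f^\star-f_\theta\|_{\LP}^2+\lambda\|\theta\|_2^2\Big\}+\lambda\sigma^2r(1+r).
\end{equation}
If $m\asymp n^{1/(2s+d)}$ and $\lambda=n^{-2s/(2s+d)}$, the right-hand side is $\mathcal O(n^{-2s/(2s+d)})$.
\end{prop}

This is Proposition~3.2 of \citet{DBBB}, with $(1+r)^2$ instead of $2+6(1+r)^2$ on the approximation error.

\section{Additive regression}\label{sec:additive}

\paragraph{Model.}
We now replace (iii) by the additive hypothesis
\begin{itemize}
\item[(iii)$'$] $f^\star(x)=\sum_{\ell=1}^dg_\ell^\star(x_\ell)$ with $g^\star_\ell\in H^s(J_\ell)$ and $s>1/2$, where the interval $J_\ell$ is the projection of $\Omega$ on the $\ell$-th axis.
\end{itemize}
The additive model of level $m$ has dimension $D=d(2m+1)$ and consists of the functions
\[
f_\theta(x)=\sum_{\ell=1}^d\sum_{k=-m}^m\theta_{\ell,k}\,e^{i\pi kx_\ell/(2L)}.
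\]

\begin{prop}[Additive estimator]\label{prop:add}
Assume (i), (ii), (iii)$'$, (iv), and (v), and let $\hat f_n$ be the estimator \eqref{eq:est} on the additive model of level $m$, with $M=I$. Then \eqref{eq:low} holds with $r=d(2m+1)/(\lambda n)$. If $m\asymp n^{1/(2s+1)}$, for instance $m=\lceil n^{1/(2s+1)}/d\rceil$, and $\lambda=n^{-2s/(2s+1)}$, then
\[
\E\|\hat f_n-f^\star\|_{\LP}^2=\mathcal O\big(n^{-2s/(2s+1)}\big).
\]
\end{prop}

This is Proposition~5.1 of \citet{DBBB}, with the same improvement of the constant.

\section*{Conclusion}

The risk bounds for the three Fourier estimators are instances of one inequality, which follows from the geometry of least squares on $n+1$ points. The bias is controlled by the distance from the target to a subspace, and the variance by the dimension of that subspace. Since the distance is defined whether or not the target belongs to the model, truncation requires no additional probabilistic argument.

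\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:fourier}}\label{app:fourier}

The constant $C$ may change from line to line. We use the Sobolev extension theorem \citep[Theorem~1.4.3.1]{Grisvard}: if $\Omega$ is a bounded Lipschitz domain and $s>0$, then every $f\in H^s(\Omega)$ is the restriction of a function $F$ on $\mathbb R^d$ whose Fourier transform satisfies $\int(1+\|\xi\|_2^2)^s|\hat F(\xi)|^2d\xi\le C\|f\|_{H^s(\Omega)}^2$.

Fix a smooth function $\chi$, equal to $1$ on $[-L,L]^d$ and compactly supported in $(-2L,2L)^d$. Let $(c_k)_{k\in\mathbb Z^d}$ be the Fourier coefficients of $\chi F$ on $[-2L,2L]^d$. Then
\[
B:=\sum_{k\in\mathbb Z^d}(1+\|k\|_2^{2s})|c_k|^2\le C\|f\|_{H^s(\Omega)}^2 .
\]
For integer $s$, this follows from the Leibniz rule and Parseval's identity. For general $s$, let $\omega=\pi/(2L)$. Since $c_k$ is a constant multiple of $(\hat\chi*\hat F)(\omega k)$, the Cauchy--Schwarz inequality gives $|c_k|^2\le C\int|\hat\chi(\omega k-\xi)|\,|\hat F(\xi)|^2d\xi$. Now use $1+\|k\|_2^{2s}\le C(1+\|\xi\|_2^2)^s(1+\|\omega k-\xi\|_2^2)^s$ and sum over $k$. The bound on $B$ follows because $\hat\chi$ decays rapidly, so that $\sum_k(1+\|\omega k-\xi\|_2^2)^s|\hat\chi(\omega k-\xi)|$ is bounded uniformly in $\xi$.

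Take $\theta=(c_k)_{\|k\|_\infty\le m}$. Then $\|\theta\|_2^2\le\|S\theta\|_2^2\le B$, and Parseval's identity gives
\[
\int_\Omega|f-f_\theta|^2\le(4L)^d\sum_{\|k\|_\infty>m}|c_k|^2\le(4L)^dB\,m^{-2s}.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Draw $X_0\sim\mathbb P_X$ independently of the data, and let $\delta=\hat f_n(X_0)-f^\star(X_0)$. The quantity to bound is $\E|\delta|^2$. In $\C^{n+1}\times\C^D$, with canonical basis $e_0,\dots,e_{n+D}$, set
\[
T\theta=\big(f_\theta(X_0),\dots,f_\theta(X_n),\sqrt{\lambda n}\,M\theta\big),
\qquad
u=\big(f^\star(X_0),\dots,f^\star(X_n),0\big).
\]
Let $P$ be the orthogonal projection onto the range of the linear map $T$, which has dimension $D$, and let $h=P_{00}$. Both $P$ and $u$ depend only on $X_0,\dots,X_n$.

\paragraph{One row of the projection.}
The vector $Pe_0$ has squared norm $h$ and zeroth coordinate $h$. Writing it as $T\eta$, we have $f_\eta(X_0)=h$, and \eqref{eq:bounded} gives
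\[
h-h^2=\sum_{j=1}^n|P_{j0}|^2+\lambda n\|M\eta\|_2^2\ \ge\ \sum_{j=1}^n|P_{0j}|^2+\frac{h^2}{r}.
\]
Keeping either term on the right, we obtain
\begin{equation}\label{eq:row}
\sum_{j=1}^n|P_{0j}|^2\le h(1-h)\qquad\text{and}\qquad 1-h\ge\frac1{1+r},
\end{equation}
the second inequality being trivial when $h=0$.

\paragraph{Error at the test point.}
Let $z=(\hat f_n(X_0),Y_1,\dots,Y_n,0)$. Then
\[
\|T\theta-z\|_2^2=|f_\theta(X_0)-\hat f_n(X_0)|^2+nR(\theta),
\]
and $\hat\theta$ minimizes both terms. Hence $Pz=T\hat\theta$, and in particular $(Pz)_0=z_0$. Since $z=u+\delta e_0+\sum_{j=1}^n\varepsilon_je_j$, this equality reads
\[
(1-h)\,\delta=(Pu-u)_0+\sum_{j=1}^nP_{0j}\,\varepsilon_j .
\]
Given $X_0,\dots,X_n$, the $\varepsilon_j$ are independent and centered, with variances at most $\sigma^2$. Thus, by \eqref{eq:row},
\begin{equation}\label{eq:cond}
\E\big(|\delta|^2\mid X_0,\dots,X_n\big)\le\frac{|(Pu-u)_0|^2}{(1-h)^2}+\frac{\sigma^2h}{1-h}\le(1+r)^2|(Pu-u)_0|^2+(1+r)\sigma^2h .
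\end{equation}

\paragraph{Averaging.}
For $j\le n$, exchanging $X_0$ and $X_j$ exchanges the coordinates $0$ and $j$ of $u$ and of every $T\theta$. Therefore $P_{jj}$ has the same law as $h$, and $(Pu-u)_j$ has the same law as $(Pu-u)_0$. Summing over $j=0,\dots,n$ gives $(n+1)\,\E h\le\E\tr P=D$ and, for every fixed $\theta$,
\[
(n+1)\,\E|(Pu-u)_0|^2\le\E\|Pu-u\|_2^2\le\E\|T\theta-u\|_2^2=(n+1)\|f_\theta-f^\star\|_{\LP}^2+\lambda n\|M\theta\|_2^2 .
\]
Taking expectations in \eqref{eq:cond} proves \eqref{eq:oracle}.\hfill$\square$

\subsection{Proof of Propositions~\ref{prop:sob}, \ref{prop:low}, and~\ref{prop:add}}

\paragraph{Oracle inequalities.}
In all three models, each feature has modulus one, so $|f_\theta(x)|\le\|\theta\|_1$. By the Cauchy--Schwarz inequality, \eqref{eq:bounded} holds with $a=\alpha$ when $M=S$, and with $a=D$ when $M=I$. Moreover, $f^\star\in L^2(\Omega)\subseteq\LP$ by (v). Proposition~\ref{prop:oracle} therefore applies. When $a=D$, we have $D/n=\lambda r$, and \eqref{eq:oracle} becomes \eqref{eq:low}.

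\paragraph{Sobolev rates.}
Let $\rho_n=n^{-2s/(2s+d)}$. The choice of $m$ gives $m^{-2s}=\mathcal O(\rho_n)$ and $D/n=\mathcal O(\rho_n)$, and in both propositions $\lambda\le\rho_n$. The ratio $r$ is bounded: $r\le\alpha$ in Proposition~\ref{prop:sob}, and $r=D/(n\rho_n)$ in Proposition~\ref{prop:low}. Evaluate the infimum at the vector $\theta$ that Proposition~\ref{prop:fourier} provides for $f^\star$. By (v), the risk is
\[
\mathcal O\big(m^{-2s}+\lambda+D/n\big)=\mathcal O(\rho_n).
\]

\paragraph{Additive rate.}
By (iv) and (v), each coordinate of $X$ has a density bounded by $\kappa(2L)^{d-1}$. Apply Proposition~\ref{prop:fourier} in dimension one to each $g_\ell^\star$ on $J_\ell$, and concatenate the $d$ resulting vectors into $\theta$. Then $\|\theta\|_2^2=\mathcal O(1)$, and the triangle inequality gives $\|f^\star-f_\theta\|_{\LP}=\mathcal O(m^{-s})$. The quantities $m^{-2s}$, $\lambda$, and $D/n$ are all of order $n^{-2s/(2s+1)}$. In particular, $r=D/(\lambda n)$ is bounded, and \eqref{eq:low} gives the rate.\hfill$\square$

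\subsection{Complement: the effective dimension}

This subsection is not needed for the results above. \citet{MR} have the effective dimension in place of $D$, and we check that the same projection gives this refinement too. Let $\Sigma=\E(\phi(X)\phi(X)^*)$ and $A=\E(T^*T)=(n+1)\Sigma+\lambda nM^*M$. Since $\tr P=D$, we have $\sum_{j=0}^nP_{jj}=\sum_{k=1}^D\|Pe_{n+k}-e_{n+k}\|_2^2$. Bounding each distance as we did for $u$,
\[
(n+1)\,\E h\le\sum_{k=1}^D\min_{\theta\in\C^D}\E\|T\theta-e_{n+k}\|_2^2=\sum_{k=1}^D\big(1-\lambda n(MA^{-1}M^*)_{kk}\big)=(n+1)\tr(A^{-1}\Sigma).
\]
As $A\succeq n(\Sigma+\lambda M^*M)$, the bound \eqref{eq:oracle} remains true with $D$ replaced by $\tr((\Sigma+\lambda M^*M)^{-1}\Sigma)$. For $M=I$, this is Theorem~1 of \citet{MR}, without the assumption that $f^\star$ belongs to the model.

\end{document}
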